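# Power Cost of Braess-like Paradoxes in Random Access Games with Capture: Tight Bounds for Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

A slotted ALOHA system with $n$ selfish nodes and i.i.d. Rayleigh fading is considered, in which each node minimizes its transmission probability (its power) subject to a throughput demand. Hsu and Su showed that homogeneous nodes using perfect channel state information (CSI) through threshold strategies can need more power than nodes with no CSI. We determine how much more, by comparing the total powers at the best Nash equilibria of the two games, over all demands achievable in both. Under power capture with guard zone $\Delta$, the worst ratio over all $\Delta$ is $(1+o(1))\,n/\ln n$. For $0<\Delta\le1$ and $n\Delta$ above an absolute constant, the worst ratio is found up to constant factors. For fixed $\Delta$ in this range, it is bounded for homogeneous nodes but is $\Theta(\ln\ln n)$ for heterogeneous nodes. Under signal to interference plus noise ratio (SINR) capture with a fixed capture ratio $b>1$, the ratio is $O(\ln\ln n)$. This order is attained when $b<e-1$ and the noise is below an explicit level.

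## I. Introduction

ALOHA [1], [2] needs no scheduler, so it is a natural setting for studying selfish nodes. Jin and Kesidis [3] considered nodes that adjust their transmission probabilities to reach individual throughput targets. Menache and Shimkin analyzed this game in fading collision channels with CSI [4], and in channels with capture [5], where they showed that one equilibrium is best for all nodes simultaneously.

Hsu and Su [6] combined fading, CSI and capture, and found a Braess-like paradox. An informed node transmits when its channel is good. When all nodes do so, their packets arrive with similar strengths and capture becomes less likely. For homogeneous nodes, it was proved in [6] that perfect CSI never lowers the equilibrium power under power capture, or under SINR capture with $b>1$ in the interference-limited regime. The size of the increase was not bounded. For heterogeneous nodes, only two-node numerical examples were given.

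Other related works include [7], which bounds the equilibrium power of a CSMA-based network with capture, and [8], which observes a paradox caused by additional power levels. The worst-case size of Braess's paradox was studied for selfish routing by Roughgarden [9], and for the capacity of SINR networks by Dinitz and Parter [10]. Acemoglu *et al.* [11] studied paradoxes caused by information in traffic networks. We take from [9], [10] the approach of measuring a paradox by a worst-case ratio.

In this paper, we keep the model of [6], with i.i.d. Rayleigh fading and threshold strategies. We study the *power ratio*, which is the total power at the best equilibrium with perfect CSI divided by that without CSI. In the models considered, at most one packet is received per slot, and CSI shrinks the achievable demands by at most a constant factor. The power ratio is nevertheless unbounded, which to our knowledge has not been shown before.

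Under power capture, we give demands for which every node pays at least $n/\ln n$ times more with CSI, when $n\ge10$ and $\Delta=1/(n-1)$. No demands and no guard zone give an asymptotically larger power ratio. We also find the order of the worst ratio for all $0<\Delta\le1$ with $n\Delta$ sufficiently large.

For a fixed receiver, homogeneous nodes lose only a constant factor. Heterogeneous nodes, however, can form a ladder of classes, each of which wastes power in collisions among its own members. This gives the tight order $\ln\ln n$ for every fixed $\Delta\in(0,1]$, and for SINR capture with $1<b<e-1$ and small noise.

Section II formulates the games. Sections III and IV treat SINR capture and power capture, respectively, and Section V concludes. The two longer proofs are in the Appendix.

## II. Problem Formulation

### A. Two Capture Models

In each slot, the power gains $X_1,\dots,X_n$ are independent unit exponential variables, so $U_i=e^{-X_i}$ is uniform on $(0,1)$. Let $Y_j=X_j$ if node $j$ transmits, and $Y_j=0$ otherwise. A packet of node $i$ is received under the following conditions.

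1. *SINR capture:* $X_i>b\sum_{j\ne i}Y_j+\nu$. Here $b>1$ and $\nu=bN_0/P_T$, with noise power $N_0$ and transmission power $P_T$.
2. *Power capture:* $X_i>(1+\Delta)\max_{j\ne i}Y_j$, where $0\le\Delta<\infty$.

We put $\beta=b$ in the first model, and $\beta=1+\Delta$, $\nu=0$ in the second. In both, $\theta=1/\beta$.

### B. The Games with and without CSI

Node $i$ chooses a transmission probability $p_i\in[0,1]$, which is also its power cost. Without CSI, it transmits independently of the gains, and its throughput is denoted by $\bar r_i(p)$. With perfect CSI, threshold strategies are best responses [6, Proposition 1], and as in [6] only these strategies are considered. Thus node $i$ transmits when $X_i>\ln(1/p_i)$, that is, when $U_i<p_i$. Its throughput is

$$r_i(p)=\int_0^{p_i}S_i(u)\,du,$$

where $S_i(u)$ is its probability of success given $U_i=u$. Under SINR capture [6, Lemma 1],

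$$\bar r_i(p)=e^{-\nu}p_i\prod_{j\ne i}\Big(1-\frac{b\,p_j}{1+b}\Big).\tag{1}$$

Under power capture, node $j$ destroys the packet exactly when it transmits and $U_j\le u^\theta$. Hence

$$\bar r_i(p)=p_i\int_0^1\prod_{j\ne i}(1-p_ju^\theta)\,du,\qquad S_i(u)=\prod_{j\ne i}\big(1-\min\{p_j,u^\theta\}\big).\tag{2}$$

In every case, the throughput of node $i$ is continuous, at most $p_i$, nondecreasing in $p_i$, and nonincreasing in the other coordinates.

### C. Nash Equilibria

Let $\rho_i\ge0$ be the demand of node $i$, and let $R=\sum_i\rho_i$. A profile is a *Nash equilibrium* if each $p_i$ is the smallest probability meeting $\rho_i$, given the others. The demands are *achievable* if some profile meets all of them. The nodes are *homogeneous* if their demands are equal.

The following fact is essentially from [5].

**Lemma 1.** *In either game, if $\rho$ is achievable, there is a componentwise least profile meeting $\rho$. It is a Nash equilibrium, meets the demands with equality, and assigns equal probabilities to equal demands.*

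*Proof:* The profiles meeting $\rho$ form a compact set, which by monotonicity is closed under componentwise minima. A minimizer of $\sum_ip_i$ is therefore its least element. If a node could lower its probability and still meet its demand, we would obtain a smaller element. This gives the equilibrium property and, by continuity, the equalities. The last claim follows from symmetry. ∎

We call this profile the *best equilibrium*. It is denoted by $\bar p$ without CSI and by $p^*$ with CSI. The total powers are $\bar\Lambda=\sum_i\bar p_i$ and $\Lambda^*=\sum_ip_i^*$.

**Definition 1.** The *worst power ratio* is the supremum of $\Lambda^*/\bar\Lambda$ over all nonzero demands achievable in both games. It is written $\Gamma_S(n)$ under SINR capture and $\Gamma_P(n,\Delta)$ under power capture.

A lower bound on $\Lambda^*$ applies to every equilibrium with CSI. Examples with fewer than $n$ nodes are padded with zero demands.

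**Lemma 2.** *If $R\le1/4$ and $\rho_i\le e^{-\nu}/2$ for all $i$, then $\rho$ is achievable with CSI and $p^*\le2\rho$.*

*Proof:* At the profile $2\rho$ all thresholds are at least $\nu$, so a packet sent alone is received. Thus $r_i(2\rho)\ge2\rho_i(1-2R)\ge\rho_i$. ∎

Demands achievable without CSI satisfy $R\le1$ and $\rho_i\le e^{-\nu}\bar p_i$. Hence $\rho/4$ is always achievable with CSI. Lemma 2 also applies to $\rho$ itself when $\bar\Lambda\le1/4$, so

$$\Lambda^*/\bar\Lambda\le\max\{2,\,4\Lambda^*\}.\tag{3}$$

## III. SINR Capture Model

### A. Equilibrium point analysis for SINR capture

If many nodes have similar thresholds, they can all gain by backing off together. This limits the power at a best equilibrium. The argument also works for power capture, so we give it for both models.

**Lemma 3.** *Let $\beta>1$ and $\delta=\min\{\beta-1,1\}$. There is an absolute constant $C$ such that, in both models, all demands achievable with CSI satisfy*

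$$\Lambda^*\le\frac C\delta\ln\ln(16+n\delta).$$

*For homogeneous nodes, $\Lambda^*\le C/\delta$.*

*Proof:* Write $p=p^*$. Obtain $q$ from $p$ by strictly lowering the probabilities of a nonempty set $A$ of nodes. Suppose that $a\le q_j\le a^\theta$ for all $j\in A$. For $i\in A$, put

$$Q_i=\prod_{j\in A\setminus\{i\}}(1-q_j),\qquad P_i(u)=\prod_{j\in A\setminus\{i\}}\big(1-\min\{p_j,u^\theta\}\big).$$

Let $w(u)$ be the success probability of node $i$ given $U_i=u$ when the rest of $A$ is silent. This function is nonincreasing. In both models, $S_i\le wP_i$ under $p$ and $S_i\ge wQ_i$ under $q$. Moreover, passing from $p$ to $q$ never decreases $S_i$. Therefore

$$r_i(q)-r_i(p)\ge\int_a^{p_i}w(u)\big[Q_i\mathbf 1\{u<q_i\}-P_i(u)\big]du\ge w(q_i)\Big[(q_i-a)Q_i-\int_a^{p_i}P_i(u)\,du\Big].$$

The second inequality holds because the integrand is nonnegative for $u<q_i$ and nonpositive afterwards. Nodes outside $A$ lose nothing. Since $p$ is least, some $i\in A$ must satisfy

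$$\int_a^{p_i}P_i(u)\,du>(q_i-a)Q_i.\tag{4}$$

We apply this to two kinds of sets.

*Case (i): $A=\{i:2y<p_i\le4y\}$ with $y\le1/4$.* Suppose $m=|A|\ge2$, and take $q_i=y$ and $a=y^\beta$. Then

$$P_i(u)/Q_i\le\exp\big(-(m-1)(\min\{2y,u^\theta\}-y)\big).$$

Substituting $u=v^\beta$ and using $\beta v^{\beta-1}\le2$ for $v\le1/2$ gives

$$\frac1{Q_i}\int_a^{p_i}P_i(u)\,du\le\frac2{m-1}+4ye^{-(m-1)y}\le\frac4{m-1}.$$

By (4), $(m-1)(y-y^\beta)<4$. Thus $\sum_{i\in A}p_i\le17/(1-y^\delta)$, which also holds when $m\le1$. This already proves the homogeneous claim.

*Case (ii): $A=\{i:4y^\beta<p_i\le y\}$.* Take $q_i=p_i/2$ and $a=y^\beta$. For $u\ge a$, the function $P_i$ is constant, and $(p_i-a)/(q_i-a)\le3$. Also,

$$Q_i/P_i\ge\prod_{j\in A\setminus\{i\}}(1+p_j/2)\ge1+\frac12\sum_{j\in A\setminus\{i\}}p_j.$$

So (4) forces $\sum_{j\in A}p_j<5$.

Now put $L=16+n\delta$. Use Case (i) with $y=2^{-k}$ for $2\le k\le2+\lceil\min\{4/\delta,\log_2L\}\rceil$. These sets carry total power at most

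$$17\sum_k\Big(1+\frac1{k\delta\ln2}\Big)=O(\delta^{-1}\ln\ln L).$$

The nodes with $p_i\le1/L$ carry at most $1/\delta$. Any remaining node has its threshold between $(4\ln2)/\delta$ and $\ln L$. For $t\ge(4\ln2)/\delta$, Case (ii) with $y=e^{-t}$ covers all thresholds in $[t,(1+\delta/2)t)$. Hence $O(\delta^{-1}\ln\ln L)$ such sets cover the remaining nodes. ∎

### B. Size of the paradox for SINR capture

**Theorem 1.** *Fix $b>1$ and $\nu\ge0$. Then $\Gamma_S(n)=O(\ln\ln n)$, and the power ratio of homogeneous nodes is $O(1)$. If*

$$\Big(1+\frac1b\Big)e^{-\nu}>\frac e{e-1},\tag{5}$$

*then $\Gamma_S(n)=\Theta(\ln\ln n)$. For $\nu=0$, condition (5) reads $b<e-1$. In that case, for large $n$, this order is attained with every node of positive demand paying strictly more under CSI.*

*Proof:* The upper bounds follow from (3) and Lemma 3. The lower bound is proved in Appendix A. ∎

*Discussion:* The construction has $K=\Theta(\ln\ln n)$ classes with geometrically growing thresholds. Within a class, capture almost never occurs. Each class is asked for nearly the largest throughput it can obtain, which costs it nearly one unit of power. The $j$th strongest class then receives about $e^{-j}$. So the total power is about $K$, while the total demand stays near $\sum_{j\ge1}e^{-j}=1/(e-1)$. Condition (5) says that many uninformed nodes can carry this total, and they do so with bounded power.

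## IV. Power Capture Model

### A. Equilibrium point analysis for power capture

We first compare both games with perfect capture ($\Delta=0$).

**Lemma 4.**

*(i) Let $\sigma_i\ge0$ and $\sum_i\sigma_i\le1-\zeta$, where $\zeta>0$. The demands $\sigma_i^\beta$ can be met with CSI, and the demands $\sigma_i(1+\ln(1/\zeta))^{-\Delta}$ can be met without CSI. In each case, total power $\ln(1/\zeta)$ suffices.*

*(ii) If $\Delta\le1$, the best equilibria satisfy $\bar p_i\le(1+\bar\Lambda)^2\rho_i$ and $p_i^*\le3\rho_i/\max_j\rho_j$.*

*Proof:* (i) At $\Delta=0$, either game has a profile $p$ with throughputs exactly $\sigma$. Without CSI this is part of [6, Theorem 3], and the following argument covers both games.

Let $f$ be the throughput map at $\Delta=0$. By Brouwer's theorem, the map $p_i\mapsto\min\{1,p_i+\sigma_i-f_i(p)\}$ has a fixed point. There $f_i\le\sigma_i$, with equality if $p_i<1$. Since $1-\prod_i(1-p_i)=\sum_if_i\le1-\zeta$, all $p_i$ are below one, and $\sum_ip_i\le\ln(1/\zeta)$.

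We now use this profile with guard zone $\Delta$. For any $\phi:[0,1]\to[0,1]$, moving the mass of $\phi$ to the left shows that

$$\int_0^1\beta v^\Delta\phi(v)\,dv\ge\Big(\int_0^1\phi(v)\,dv\Big)^\beta.$$

Substitute $u=v^\beta$ in (2). With CSI, $p_i^\theta\ge p_i$ gives $r_i(p)\ge\sigma_i^\beta$. Without CSI, every profile satisfies

$$\bar r_i(p)\ge p_is_i^\beta,\qquad s_i:=\int_0^1\prod_{j\ne i}(1-p_jv)\,dv=\mathbb E\frac1{1+B_i}\ge\frac1{1+\sum_jp_j},\tag{6}$$

where $B_i$ is the number of other transmitting nodes. For our profile $p_is_i=\sigma_i$, which proves (i).

(ii) The first bound follows from (6). For the second, $S_i$ is nonincreasing and $S_i(u)\ge(1-u^\theta)S_j(u)$ for every $j$. If $\rho_i>0$, Chebyshev's integral inequality gives

$$\frac{\rho_i}{p_i^*}\ge\int_0^1S_i(u)\,du\ge\int_0^1(1-u^\theta)\,du\int_0^1S_j(u)\,du\ge\frac{\rho_j}{1+\beta}\ge\frac{\rho_j}3.$$

If $\rho_i=0$, then $p_i^*=0$. ∎

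The next lemma shows that, for small $\Delta$, a large power ratio requires the uninformed nodes to spend substantial power as well.

**Lemma 5.** *Let $\Delta\le1$, $0<\epsilon\le1/2$, and let $\eta>0$ satisfy $\eta\ge\Delta\ln n$. If $\rho\ne0$ is achievable in both games and $\bar\Lambda\le(1-\epsilon)\ln\frac1{8\eta}$, then*

$$\Lambda^*/\bar\Lambda\le3(1+\bar\Lambda)^2/\epsilon.$$

*Proof:* By Lemma 2 we may assume $\bar\Lambda>1/4$. If some $\bar p_j>\epsilon$, the first bound of Lemma 4(ii) gives $\rho_j>\epsilon/(1+\bar\Lambda)^2$. The second bound and $\rho_i\le\bar p_i$ then give the claim.

Otherwise, a slot is idle with probability at least $\zeta:=e^{-\bar\Lambda/(1-\epsilon)}\ge8\eta$, so $R\le1-\zeta$. By concavity,

$$\sum_i\rho_i^\theta\le n^{1-\theta}R^\theta\le e^{\eta-\zeta/2}\le e^{-3\zeta/8}\le1-\zeta/4.$$

Lemma 4(i) gives $\Lambda^*\le\ln4+2\bar\Lambda\le8\bar\Lambda$, which is within the claimed bound. ∎

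Put $g(v)=v-v^\beta$. When $N$ informed nodes all use probability $v$, each obtains the throughput

$$H_N(v)=\int_0^{v^\beta}(1-u^\theta)^{N-1}du+g(v)(1-v)^{N-1}.$$

Its derivative, computed in [6, Section IV-A], is

$$H_N'(v)=(1-v)^{N-1}\Big[1-\frac{(N-1)g(v)}{1-v}\Big].\tag{7}$$

For small $v$, about $1/g(v)$ nodes can therefore use probability $v$ before a joint back-off helps. We stack classes of this size.

**Definition 2.** Let $0<\Delta\le1$, $1/2\le c<1$ and $0<\gamma\le\min\{10^{-4},(1-c)/4\}$. Put

$$y_1=\gamma,\qquad y_{k+1}=(\gamma y_k)^\beta,\qquad m_0=0,\qquad m_k=\lfloor c/g(y_k)\rfloor.$$

Let $K$ be the largest index with $m_K\le n$. In the *ladder profile*, class $k=1,\dots,K$ consists of $n_k=m_k-m_{k-1}$ informed nodes with probability $y_k$. The *ladder demands* are the throughputs of this profile.

From now on, $\rho_k$ with a class index denotes the demand of one node of class $k$.

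The function $g$ increases on $[0,1/e]$, where it satisfies $g(v)\ge\Delta v/2$. For $v\le\gamma$, we have $1-(\gamma v)^\Delta\le1-v^{2\Delta}\le2(1-v^\Delta)$. Hence, for $k\ge2$,

$$g(y_k)\le g(y_k^\theta)=g(\gamma y_{k-1})\le2\gamma\,g(y_{k-1}).\tag{8}$$

It follows that $1/4\le c-3\gamma\le n_kg(y_k)\le c$ for all $k$. The power $\lambda_k=n_ky_k$ of class $k$ thus satisfies

$$\frac{c-3\gamma}{1-y_k^\Delta}\le\lambda_k\le\frac c{1-y_k^\Delta}.\tag{9}$$

**Lemma 6.** *The ladder profile is the best equilibrium with CSI for the ladder demands.*

*Proof:* See Appendix B. ∎

### B. Size of the paradox for power capture

**Theorem 2.** *As $n\to\infty$,*

$$\frac n{\ln n}\le\sup_{\Delta\ge0}\Gamma_P(n,\Delta)\le\frac n{\ln n-O(\ln\ln n)}.$$

*For every $n\ge10$ and $\Delta=1/(n-1)$, there are homogeneous demands for which every node pays at least $n/\ln n$ times more with CSI.*

*Proof:* Take $\Delta=1/(n-1)$ and give every node the demand $H_n(1)$. By strict concavity, $g(v)<\Delta(1-v)$ for $v<1$. So $H_n$ is strictly increasing by (7), and Lemma 1 gives $p_i^*=1$ for all $i$.

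Without CSI, a common probability $v$ gives the throughput

$$\bar H(v)=\beta v^{-\Delta}\int_0^vw^\Delta(1-w)^{n-1}dw,$$

and $\bar H(1)=H_n(1)$. Let $h_n$ be the $n$th harmonic number. By Jensen's inequality,

$$n\int_0^1w^\Delta(1-w)^{n-1}dw=\mathbb E\,e^{-\Delta\max_iX_i}\ge e^{-\Delta h_n}.$$

For $v=(\ln n)/n$, the integral over $[v,1]$ is at most $(1-v)^n/n\le n^{-2}$. For $n\ge10$, we have $e^{\Delta h_n}\le1.39$ and $\ln(1/v)\ge1.46$. Therefore

$$\frac{\bar H(v)}{\bar H(1)}\ge\Big(1+\frac{1.46}{n-1}\Big)\Big(1-\frac{1.39}n\Big)\ge1,$$

and $\bar p_i\le(\ln n)/n$.

For the upper bound, first let $\Delta\ge(\ln n)^2/n$. Then (3) and Lemma 3 bound the ratio by $O(n\ln\ln n/(\ln n)^2)$. For smaller $\Delta$, use Lemma 5 with $\eta=(\ln n)^3/n$ and $\epsilon=1/\ln n$. Either the ratio is $O((\ln n)^3)$, or $\bar\Lambda\ge\ln n-O(\ln\ln n)$. In the latter case, $\Lambda^*\le n$ completes the proof. ∎

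The guard zone in this example shrinks with $n$. The next theorem gives the dependence on both parameters.

**Theorem 3.** *There is an absolute constant $C_0$ such that, uniformly for $0<\Delta\le1$ and $n\ge C_0/\Delta$,*

$$\Gamma_P(n,\Delta)=\Theta\left(\frac{\ln\ln(n\Delta)}{\Delta\,\ln\big(2+\frac1{\Delta\ln n}\big)}\right).$$

*In particular, $\Gamma_P(n,\Delta)=\Theta(\ln\ln n)$ for each fixed $\Delta\in(0,1]$. For such $\Delta$ and large $n$, this order is attained with every node of positive demand paying strictly more under CSI.*

*Proof:* Put $\eta=\Delta\ln n$ and $D=\ln(2+1/\eta)$. Taking $C_0\ge16$, we have $D\le\ln(2+1/\Delta)$.

*Upper bound.* If $\bar\Lambda>\max\{\frac14,\frac12\ln\frac1{8\eta}\}$, then $\bar\Lambda=\Omega(D)$ and Lemma 3 gives the claim. Otherwise, Lemma 2 and Lemma 5 with $\epsilon=1/2$ bound the ratio by $6(1+D)^2=O(1/(\Delta D))$.

*Power of the ladder with CSI.* Fix $c$ and $\gamma$, and take $C_0$ large in terms of them. Then $m_1\le2/(\gamma\Delta)\le n$, so $K\ge1$. The thresholds $t_k=\ln(1/y_k)$ obey $t_{k+1}=\beta(t_k+t_1)$. By (9), $4\lambda_k\ge\max\{1,1/(\Delta t_k)\}$, so

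$$\ln\frac{t_{k+1}}{t_k}\le\Delta+\frac{t_1}{t_k}\le4(1+t_1)\Delta\lambda_k.$$

Maximality of $K$ gives $g(y_{K+1})<1/n$, and hence $t_{K+1}\ge\ln(n\Delta/2)$. Summing over $k$ and using Lemma 6, we obtain

$$\Lambda^*=\sum_{k=1}^K\lambda_k=\Omega\big(\Delta^{-1}\ln\ln(n\Delta)\big).$$

Also $g(y_{K+1})\ge(\gamma g(y_K))^\beta$, which yields

$$n_K\ge\gamma n^\theta/4.\tag{10}$$

It remains to meet the ladder demands without CSI at total power $O(D)$. We distinguish two cases according to a small absolute constant $\Delta_0$.

*Case (i): $\Delta\le\Delta_0$.* Take $c=1/2$ and $\gamma=10^{-4}$. Let $N=m_K$ and $a=1/(4N)$. Then $a\le y_K$ by (9), and $N\ge n^{1/3}$ by (10) once $C_0$ is large.

With probability $\binom N2a^2(1-a)^{N-2}\ge1/100$, exactly two of the $N$ nodes have $U_i<a$. Both transmit, and their gains are the two largest. These gains equal $\ln(1/a)$ plus independent unit exponentials. No packet is received if they differ by at most $\Delta\ln(1/a)$, which has conditional probability $1-a^\Delta\ge1-e^{-\eta/3}$. Therefore

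$$R\le1-\zeta,\qquad\zeta:=\min\{\eta,1\}/400.$$

Since $n\ge1/\Delta$, we have $\zeta\ge\Delta\ln(1/\Delta)/400$. For $\Delta_0$ small enough, this implies $\Delta\ln(1+\ln(2/\zeta))\le\zeta/2$. Apply Lemma 4(i) to $\sigma=(1-\zeta/2)\rho/R\ge e^{\zeta/2}\rho$. It shows that $\rho$ is achievable without CSI, with $\bar\Lambda\le\ln(2/\zeta)=O(D)$.

*Case (ii): $\Delta_0\le\Delta\le1$.* Take $c=0.99$. The following $o(1)$ terms tend to zero with $\gamma$, uniformly in $n$, $k$ and $\Delta\in[\Delta_0,1]$.

By (9), $\lambda_k=c+o(1)$. Splitting the throughput integral at $y_k^\beta$ and using $y_k\le\gamma^k$ gives

$$\frac{\rho_k}{y_k}\le\gamma^{k\Delta_0}+\exp\Big(\gamma-\sum_{l\ge k}\lambda_l\Big).\tag{11}$$

Thus $R\le c/(e^c-1)+o(1)<0.588$ for small $\gamma$.

Without CSI, use the profile $\rho/0.392$. Its total power is at most $3/2$, and its entries are at most $3\gamma$. Since $u^\theta\le\sqrt u$, each packet succeeds with probability at least

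$$\int_0^1\exp\Big(-\frac{3\sqrt u}{2(1-3\gamma)}\Big)du=\frac89\Big(1-\frac52e^{-3/2}\Big)-o(1)>0.392.$$

So for a small fixed $\gamma$ the demands are met, and $\bar\Lambda\le3/2$.

Finally, $e^{-0.99}<0.372$, so (11) shows that a node of class $k$ has $\bar p_i\le\rho_k/0.392<y_k=p_i^*$. Case (ii) works with any positive constant in place of $\Delta_0$, which proves the last assertion. ∎

For fixed $\Delta>0$, homogeneous nodes have a bounded ratio by (3) and Lemma 3. Heterogeneity is therefore necessary for the $\ln\ln n$ growth. It also allows a single node to suffer more than the total in Theorem 2.

**Proposition 1.** *For $\Delta\le1$ and demands achievable in both games, $p_i^*\le12n\,\bar p_i$ for all $i$. For $\Delta=1/(400\ln n)$ and large $n$, there are such demands for which some node has $p_i^*/\bar p_i=\Omega(n)$.*

*Proof:* The upper bound follows from Lemma 2 if $R\le1/4$, and from Lemma 4(ii) otherwise.

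For the lower bound, take the ladder of Case (i), where now $\bar\Lambda=O(1)$. Since $ny_K\ge1/4$, all $t_l$ with $l\le K$ are at most $2\ln n$. Hence $\lambda_l\ge50\ge2(t_l-t_{l-1})$ for $2\le l\le K$. With $L_k=\sum_{l\ge k}\lambda_l$, this gives $y_{k-1}\le y_Ke^{L_k/2}$.

For a node of class 1, we have $S_i(u)\le(1-u)^{m_K-1}$ on $(0,y_K]$, and $S_i(u)\le e^{-L_k}$ on $(y_k,y_{k-1}]$. Therefore

$$\rho_1\le\frac1{m_K}+y_K\sum_{k=2}^Ke^{-L_k/2}\le\frac1{m_K}+\frac{2y_K}{\lambda_K}\le\frac3{n_K}.$$

This is $O(1/n)$ by (10). Lemma 4(ii) gives $\bar p_i=O(1/n)$, whereas $p_i^*=10^{-4}$. ∎

## V. Conclusion

We have measured the Braess-like paradox of Hsu and Su by its cost in power, for threshold strategies in i.i.d. Rayleigh fading. Under power capture, the worst ratio over all guard zones is asymptotically $n/\ln n$. For a fixed receiver it is $O(\ln\ln n)$, and heterogeneous demands attain this order when $0<\Delta\le1$, or under SINR capture with $b>1$ when (5) holds. The constants in the ladder constructions have not been optimized, so the $\ln\ln n$ bounds are asymptotic statements. We have not determined the largest $\Delta$ or $b$ for which the ratio is unbounded.

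## Appendix

### A. Proof of the lower bound in Theorem 1

*Constants.* Let $\alpha=b/(1+b)$. By (5), we can choose $x\in(0,1)$, then $s<e^{-x-\nu}$, and then $c<1$, so that

$$\frac c{e^c-1}<\frac{xs}\alpha.\tag{12}$$

When $\nu=0$ we can also ensure $e^{-c}<s$, because $e^{-x}>1/e$. Next choose $c'\in(c,1)$, then $\kappa>1$, and then $M>\max\{\kappa,10b\}$, so that

$$\mu:=1-\frac{c'\kappa}{\kappa-1}-\frac{10b}M-\frac{14b\kappa}{M-\kappa}>0.$$

These constants stay fixed while $K\to\infty$.

*Construction.* We define a profile $p$ with $K$ classes. Class $k$ has threshold $T_k$, probability $y_k=e^{-T_k}$, and $n_k=\lfloor c/y_k\rfloor$ nodes. We take $T_1=K^2$, and choose $T_k\in[MT_{k-1},2MT_{k-1}]$ successively as follows.

Let $W_l$ be the total gain of the packets sent by classes $1,\dots,l$ under $p$, with $W_0=0$. Then $\mathbb EW_l\le4T_l$. Let $E$ be an independent unit exponential. For $l<k$, define

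$$\pi_{kl}=\Pr\big[\,b(W_{k-1}-W_l)+\nu-T_1\le T_k+E\le bW_{k-1}+\nu+2bT_l\,\big].$$

The random interval here does not depend on $T_k$, and its mean length is at most $7bT_l$. If $T_k$ is drawn uniformly from its permitted range, the average of $\pi_{kl}$ is therefore at most $7bM^{-(k-l)}$. We fix a value of $T_k$ for which

$$\sum_{l<k}\kappa^{k-l}\pi_{kl}\le\frac{7b\kappa}{M-\kappa}.\tag{13}$$

Set $\rho=r(p)$. At most $K\exp(K^2(2M)^K)$ nodes are used, so we can take $K=\Omega(\ln\ln n)$.

*Basic estimates.* Consider a transmitting node of class $k$. Let $Z_k$ be the probability that no other node of a class $l\ge k$ transmits. Let $\psi_k$ be its probability of success when they are all silent. For large $K$, Markov's inequality gives

$$\Pr[bW_{k-1}+\nu\ge T_k]\le5b/M\le1/2.\tag{14}$$

Thus $\psi_k(p)\ge1/2$. Also $Z_k(p)\ge e^{-K}$, and

$$\rho_k\ge y_kZ_k(p)\psi_k(p)\ge y_ke^{-K}/2.\tag{15}$$

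Let $q\le p$ be the best equilibrium. It is constant on classes, say $q_k=y_ke^{-d_k}$. Since $q_k\ge\rho_k$, we have $0\le d_k\le K+1\le T_1$.

Under $q$, the node's gain is $T_k+d_k+E$. To survive a packet of a class $l\ge k$, this gain must exceed $bT_k$. Hence

$$\rho_k\le q_k\big(Z_k(q)\psi_k(q)+\xi\big),\qquad\xi:=e^{K+1-(b-1)K^2}.\tag{16}$$

The same bound holds with $p$ in place of $q$.

*The best equilibrium is close to $p$.* For large $K$,

$$\ln\frac{Z_k(q)}{Z_k(p)}\le\sum_{l\ge k}\frac{n_l(y_l-q_l)}{1-y_l}\le c'\sum_{l\ge k}d_l.\tag{17}$$

To compare $\psi_k(q)$ with $\psi_k(p)$, use the same $E$ and the same gains of the classes below $k$ in both profiles. Call a packet of these classes *withdrawn* if it is sent under $p$ but not under $q$. Suppose that our node succeeds under $q$ and fails under $p$.

If nothing is withdrawn, $E$ lies in an interval of length $d_k$ ending at $bW_{k-1}+\nu-T_k$. By (14), this has probability at most $5bd_k/M$.

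Otherwise, let $l$ be the highest class with a withdrawn packet, and let node $j$ be a sender of one. Then $X_j\in(T_l,T_l+d_l]$, which has probability at most $y_ld_l$. Write $W'$ for $W_{k-1}$ with node $j$ omitted. Since $X_j\le2T_l$ and $d_k\le T_1$, we must also have

$$b(W_{k-1}-W_l)+\nu-T_1\le T_k+E\le bW'+\nu+2bT_l.$$

This event is independent of $X_j$ and has probability at most $\pi_{kl}$. Summing over $j$ and $l$ gives

$$\psi_k(q)-\psi_k(p)\le\frac{5b}Md_k+\sum_{l<k}\pi_{kl}d_l.\tag{18}$$

Now compare (16) with the first inequality in (15), and take logarithms. Using (17), (18), $\psi_k(p)\ge1/2$ and $Z_k(q)\ge e^{-K}$, we obtain

$$d_k\le c'\sum_{l\ge k}d_l+\frac{10b}Md_k+2\sum_{l<k}\pi_{kl}d_l+2e^K\xi.$$

Choose $k$ to maximize $\kappa^kd_k$. Then $d_l\le\kappa^{k-l}d_k$ for all $l$, and (13) yields $\mu d_k\le2e^K\xi$. Consequently

$$\max_ld_l\le2(\kappa e)^K\xi/\mu\to0.$$

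It follows that $\Lambda^*=(c-o(1))K$.

*Power without CSI.* We have $n_ly_l\in[c-y_1,c]$. The version of (16) for $p$ gives

$$\frac{\rho_k}{y_k}\le\exp\big(y_1-(K-k+1)(c-y_1)\big)+\xi.$$

Hence $R\le c/(e^c-1)+o(1)$. By (12), the profile $\rho/s$ has total power at most $x/\alpha$, and its largest entry tends to zero. By (1), each packet succeeds with probability at least $e^{-\nu-x-o(1)}>s$. So $\rho$ is achievable without CSI, with $\bar\Lambda\le x/\alpha<2$. The power ratio is therefore $\Omega(\ln\ln n)$.

If $\nu=0$, a node of class $k$ also satisfies

$$\bar p_i\le\rho_k/s\le y_k(e^{-c}+o(1))/s<y_ke^{-d_k}=p_i^*.\qquad∎$$

### B. Proof of Lemma 6

Let $p$ be the ladder profile and let $q\le p$ be the best equilibrium. By Lemma 1, $q$ has a common value $q_k$ on class $k$, and $r(q)=\rho$. By (2), within any profile a node with larger probability has strictly larger throughput. Hence $\rho_1>\dots>\rho_K$, and so $q_1>\dots>q_K$.

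Suppose $q\ne p$, and let $k$ be the largest index with $q_k<y_k$. Write

$$x=q_k,\quad y=y_k,\quad N=m_k,\quad m=m_{k-1},\quad h=y^\theta-y=g(y^\theta),\quad Z=\prod_{l>k}(1-y_l)^{n_l}.$$

By (8) and the choice of $\gamma$, every $v\le y$ satisfies

$$g(v)\le v^\theta-v\le h,\qquad\frac{Ng(v)}{1-v}\le\frac c{1-\gamma}\le1-3\gamma,\qquad\frac{mh}{1-v}\le\frac{2\gamma c}{1-\gamma}\le2\gamma.\tag{19}$$

In both profiles, the nodes of classes $1,\dots,k$ have probabilities at least $x$, while each class $l>k$ has probability $y_l<x$. This has two consequences for the nodes of classes $1,\dots,k$. First, $\int_0^{x^\beta}S_i(u)\,du$ has one value $J$ for all of them and for both profiles. Second, for $u\ge x^\beta$, the classes above $k$ contribute exactly the factor $Z$ to $S_i(u)$.

*Step 1: class $k$ has moved only slightly.* Evaluating its throughput at $q$ gives

$$\rho_k-J\le Zg(x)(1-x)^{N-1}.$$

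At $p$, all classes below $k$ have probability at least $y^\theta$, so

$$\frac{\rho_k-J}Z=\int_{x^\beta}^{y^\beta}(1-u^\theta)^{N-1}du+(1-y)^{n_k-1}\int_{y^\beta}^y(1-u^\theta)^mdu.$$

In the last integral, $(1-u^\theta)^m\ge(1-y)^m\big(1-\frac{mh}{1-y}\big)$. Combining the two evaluations gives

$$H_N(y)-H_N(x)\le\frac{mh}{1-y}\,g(y)(1-y)^{N-1}.$$

By (7) and (19), $H_N'\ge3\gamma(1-y)^{N-1}$ on $[x,y]$. If $k=1$, then $m=0$ and we have a contradiction. So $k\ge2$, and (19) gives

$$y-x\le g(y).\tag{20}$$

*Step 2: $q_{k-1}\ge y^\theta$.* Suppose not. By (19) and (20),

$$y^\theta-x^\beta=h+(y-x)+g(x)\le3h,\qquad(1-x)^{N-1}\le e(1-y)^{N-1}.$$

Evaluating the throughput of class $k-1$ at $q$ therefore gives

$$\rho_{k-1}-J\le3e\,hZ(1-y)^{N-1}.\tag{21}$$

We now evaluate it at $p$. Fix a node $i$ of class $k-1$, and let $y\le u\le y+h/\gamma$. Note that $y+h/\gamma\le y^\theta/\gamma=y_{k-1}$. We have

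$$S_i(u)=Z(1-y)^{N-1}\prod_j(1-a_j),\qquad a_j=\frac{v_j-y}{1-y}\in[0,\gamma],\qquad v_j=\min\{p_j,u^\theta\},$$

where $j\ne i$ runs over classes $1,\dots,k-1$.

Since $v_j^\beta\le u$, we have $v_j-y\le g(v_j)+h/\gamma$. In class $k-1$ we have $v_j\le y_{k-1}$, so the terms $g(v_j)$ sum to at most $c$. In the classes below it, if any, $v_j\le y_{k-1}^\theta\le y_{k-2}$, so these terms sum to at most $m_{k-2}g(y_{k-2})\le c$. Finally, $mh/\gamma\le2c$ by (8).

Thus $\sum_ja_j\le4c/(1-\gamma)\le4$, and $\prod_j(1-a_j)\ge e^{-5}$. Integrating over $u$ gives

$$\rho_{k-1}-J\ge\frac{e^{-5}}\gamma\,hZ(1-y)^{N-1}.$$

This contradicts (21), because $\gamma\le10^{-4}$.

*Step 3: class $k$ has not moved.* For $v\in[x,y]$, let $F(v)$ be the throughput of a node of class $k$ when its class uses $v$, each class $l>k$ uses $y_l$, and all lower classes use probabilities at least $y^\theta$. By (2), the exact values of those probabilities do not matter. Step 2 therefore gives $F(x)=\rho_k=F(y)$.

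On the other hand, differentiating and using (19),

$$\begin{aligned}
\frac{F'(v)}Z&=(1-v)^{n_k-1}(1-v^\theta)^m-(n_k-1)(1-v)^{n_k-2}\int_{v^\beta}^v(1-u^\theta)^mdu\\
&\ge(1-v)^{N-1}\Big[1-\frac{mh}{1-v}-\frac{Ng(v)}{1-v}\Big]\ge\gamma(1-v)^{N-1}>0.
\end{aligned}$$

This contradicts $x<y$. Hence $q=p$. ∎
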